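\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\WW}{\mathcal W}
\newcommand{\CW}{\textsc{Weak Condorcet Winner}}
\newcommand{\HCW}{\textsc{Hidden Tree Winner}}

\title{\bf The Query Complexity of Condorcet Winners\\ for Preferences Single Peaked on Known and Hidden Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ voters have preferences over $m$ candidates that are single peaked on a tree, a weak Condorcet winner exists. We ask how many comparison queries are needed to find one. Earlier algorithms use $O(mn)$ queries on general trees and $O(n\log m)$ on paths, and these bounds were known to be optimal for deterministic algorithms on stars, and for algorithms that finish with one voter before turning to the next, respectively. We determine the query complexity up to absolute constants for every tree, every number of voters, and every error probability $\delta\in[0,1/3]$. It is
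\[
\Theta\bigl(n+\lambda+\Delta\min\{n,\log(1/\delta)\}\bigr),
\]
where $\Delta$ is the maximum degree and $\lambda$ is an explicit parameter of the tree that measures the cost of finding a single peak. On a path, $O(n+\log m)$ queries suffice deterministically, and the same holds for every onto strategyproof rule. We then show that the tree need not be known. If it is hidden, the query complexity is $\Theta(n+m\min\{n,\log(1/\delta)\})$. Thus $O(m+n)$ comparisons find an exact winner with constant probability, whereas certainty costs $\Omega(mn)$ comparisons even on a hidden path.
\end{abstract}

\section{Introduction}

A group that has to choose among many alternatives cannot expect each member to rank them all. A standard remedy is to ask \emph{comparison queries}, each of which requires one voter to compare two candidates, and to stop when the outcome is determined. For unrestricted preferences this often saves little, since many common voting rules need essentially the whole profile in the worst case~\cite{CS05}.

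Structure in the preferences gives reason to hope for more. Profiles that are single peaked on a line always have a weak Condorcet winner~\cite{Bla48}, and so do profiles that are single peaked on a tree~\cite{Dem82}. Conitzer~\cite{Con09} showed that eliciting a single peaked profile, or even its aggregate ranking, takes $\Theta(mn)$ queries. Dey and Misra~\cite{DM16} extended the study of elicitation to trees and asked what it costs to find just a winner. They gave algorithms with $O(mn)$ queries for all trees and $O(np\log m)$ queries for trees that can be covered by $p$ disjoint paths. They also proved two lower bounds for deterministic algorithms: $\Omega(mn)$ on stars, and $\Omega(n\log m)$ on paths provided that queries to different voters are not interleaved.

Each of these bounds is a product, in which every voter pays a price that grows with the number of candidates. Three questions remain. Is the product necessary on a path once queries may be interleaved? Which features of a tree determine the cost? And does single peakedness help if the elicitor does not know the tree? We answer all three.

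\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}\hline
Tree & Bound in \cite{DM16} & Deterministic & Error at most $1/3$\\\hline\hline
Path & $O(n\log m)$ & $\Theta(n+\log m)$ & $\Theta(n+\log m)$\\\hline
Bounded degree & $O(n\min\{m,p\log m\})$ & $\Theta(n+\log m)$ & $\Theta(n+\log m)$\\\hline
Star & $\Theta(mn)$ & $\Theta(mn)$ & $\Theta(m+n)$\\\hline
Any given tree & $O(n\min\{m,p\log m\})$ & $\Theta(n\Delta+\lambda)$ & $\Theta(n+\lambda)$\\\hline
Hidden path or tree & $O(mn)$ & $\Theta(mn)$ & $\Theta(m+n)$\\\hline
\end{tabular}
\caption{Queries needed to find a weak Condorcet winner. The last two columns are instances of Theorems~\ref{thm:known} and~\ref{thm:hidden}.}
\end{table}

\subsection{Our Contributions}

For an error probability $\delta\in[0,1/3]$ we write
\[
\kappa=\min\{n,\log(1/\delta)\},
\]
with $\kappa=n$ if $\delta=0$. The parameter $\lambda(T)$ is defined in Section~\ref{sec:prelim} by a simple recursion. It is $\Theta(\log m)$ for trees of bounded degree and $\Theta(m)$ for stars.

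\begin{theorem}\label{thm:known}
For every tree $T$ on $m\ge2$ candidates with maximum degree $\Delta$, every $n\ge1$, and every $\delta\in[0,1/3]$, the query complexity of finding a weak Condorcet winner of a profile single peaked on $T$, with error probability at most $\delta$, is $\Theta(n+\lambda(T)+\Delta\kappa)$.
\end{theorem}

\begin{theorem}\label{thm:hidden}
If the profile is single peaked on a tree that is not given to the algorithm, the query complexity is $\Theta(n+m\kappa)$. The lower bound holds even if the tree is promised to be a path.
\end{theorem}

All hidden constants are absolute. The upper bounds hold in every execution, and for $\delta=0$ the algorithms are deterministic. The lower bounds hold for the expected number of queries. We draw attention to the following consequences.

\begin{itemize}
\item The cost of searching the tree is paid once for the whole electorate. The deterministic cost per voter is $\Theta(\Delta)$, however many leaves the tree has. In particular, the $\Omega(n\log m)$ bound of~\cite{DM16} fails when queries may be interleaved.
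\item With bounded error, the cost per voter is constant on every tree. If the tree is hidden, the total cost is $O(m+n)$, in place of $O(mn)$. The output is an exact winner, and we assume nothing about the margins or the distribution of the votes.
\item The deterministic algorithm computes any onto strategyproof rule with $O(n\Delta+\lambda)$ queries (Corollary~\ref{cor:sp}).
\item The $O(m+n)$ bound does not follow merely from the existence of a Condorcet winner. Single crossing profiles need $\Omega(mn)$ queries even with bounded error (Observation~\ref{obs:sc}).
\end{itemize}

In the deterministic algorithm, the voters take turns steering one shared walk in a search tree. After everyone has had a turn, we can either dismiss a constant fraction of the voters or advance the search by an amount proportional to the number of queries spent. The randomized algorithms use a small sample of voters to confine the winner to at most three paths. If the tree is hidden, we represent each path by two voters, as the set of candidates that are Pareto optimal for them. We cannot afford to sort this set, so we slow the walk down in a way that leaves most of the path unexplored.

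\subsection{Related Work}

The closest work is that of Dey and Misra~\cite{DM16}, and we know of no later improvement to their bounds for our problem. Among recent studies of winner elicitation, de Panafieu, Durand, and Lang~\cite{PDL26} show that instant runoff voting needs $\Theta(n\log m)$ bits on single peaked profiles, and Shah and Yu~\cite{SY26} analyze a different type of query. Anagnostides, Fotakis, and Patsilinakos~\cite{AFP22} use sampling to approximate the median mechanism.

On a path, our problem amounts to selecting the median of $n$ hidden numbers by threshold queries. Gao et al.~\cite{GGK} proved that the maximum can be found with $\Theta(n+\log m)$ unary queries. In work on matrix searching, Ding~\cite[Lemma~3.1]{Din} finds an \emph{approximate} median of $\Theta(\log m)$ hidden numbers with a constant number of threshold queries each, by a walk that adapts noisy binary search~\cite{FRPU94}. The walk and the counting argument in our Lemma~\ref{lem:prune} are Ding's, restated for arbitrary partition trees. The deterministic bound for paths follows from them by a short pruning argument. The bounds for general and hidden trees, and their dependence on $\delta$, need the further ideas developed here.

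Finding the peak of one voter is essentially the well studied problem of searching a tree by edge queries~\cite{LY01,EKS16}. Our search tree for it uses a standard combination of path decomposition and weighted search. Bracketing a median by a sample goes back to Floyd and Rivest~\cite{FR75}, and Lemma~\ref{lem:split} adapts a step of the maximal vector algorithm of Kirkpatrick and Seidel~\cite{KS85}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:known} treats known trees, Section~\ref{sec:hidden} treats hidden trees, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary. There is a set $\CC$ of $m\ge2$ candidates, and each voter $i\in[n]=\{1,\dots,n\}$ has a linear order $\succ_i$ on $\CC$, called her \emph{vote}. Her top candidate $p_i$ is her \emph{peak}. A candidate $w$ is a \emph{weak Condorcet winner} if no candidate is preferred to $w$ by more than $n/2$ voters. If $n$ is odd, such a candidate beats all others by a strict majority, is unique, and is called the \emph{Condorcet winner}.

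\paragraph{Trees.}
Let $T$ be a tree on $\CC$, and let $[x,y]$ denote its path from $x$ to $y$. A vote $\succ_i$ is \emph{single peaked on $T$} if $x\succ_i y$ whenever $x\ne y$ and $x\in[p_i,y]$. The components of $T-u$ are the \emph{branches at $u$}. The two components left by deleting an edge are its \emph{sides}. An \emph{edge question} about a vertex asks on which side of a specified edge it lies.

The \emph{projection} of a vertex on a path $P$ is the nearest vertex of $P$. The restriction of a single peaked vote to $P$ is single peaked on $P$, and its peak is the projection of the original peak.

Fix any root $r$, and let $T_v$ be the subtree rooted at $v$. Put $\sigma(v)=0$ if $v$ has no children. Otherwise number the children $c_1,\dots,c_d$ of $v$ so that $\sigma(c_1)\ge\dots\ge\sigma(c_d)$, and put
\[
\sigma(v)=\max_{1\le j\le d}\bigl(\sigma(c_j)+j-1\bigr).
\]
Up to an additive one, this is the classical register number of an expression tree~\cite{SU70}. We define
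\[
\lambda(T)=\sigma(r)+\log m .
\]
Note that $\sigma(v)\ge\sigma(c_1)$ and $\sigma(v)\ge d-1$, so $\Delta\le\sigma(r)+2$. Also, $\sigma(v)\le\Delta\log|T_v|$ by induction: either $\sigma(v)=\sigma(c_1)$, or $\sigma(v)\le\min\{\sigma(c_1),\sigma(c_2)\}+\Delta$, and one of $T_{c_1},T_{c_2}$ has at most half the size of $T_v$. Theorem~\ref{thm:known} with $n=1$ shows that the choice of root affects $\lambda(T)$ only by a constant factor.

\paragraph{Problem Definitions and Known Results.}
A query names a voter $i$ and candidates $x,y$, and reveals whether $x\succ_i y$. Queries may be chosen adaptively and in any order.

\begin{definition}[\CW]
Given $T$ and query access to a profile that is single peaked on $T$, output a weak Condorcet winner.
\end{definition}

\begin{definition}[\HCW]
Given $\CC$ and query access to a profile that is single peaked on some tree, output a weak Condorcet winner.
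\end{definition}

An algorithm has \emph{error $\delta$} if it is correct with probability at least $1-\delta$ on every admissible profile. Its \emph{query complexity} is the maximum, over these profiles, of its expected number of queries. We use the following standard facts.

\begin{observation}\label{obs:basic}
Let the profile be single peaked on $T$.
\begin{enumerate}
\item[(a)] For an edge $xy$, we have $x\succ_i y$ if and only if $p_i$ is on the side of $x$. So one query answers an edge question about $p_i$.
\item[(b)] If $y\succ_i u$, then $y$ and $p_i$ lie in the same branch at $u$.
\item[(c)] A candidate $u$ is a weak Condorcet winner if and only if every branch at $u$ contains the peaks of at most $n/2$ voters.
\end{enumerate}
\end{observation}

\begin{proof}
Part (a) is immediate. If the conclusion of (b) fails, then $u\in[p_i,y]$, so $u\succ_i y$. For (c), all voters who prefer $y$ to $u$ have their peaks in the branch of $y$, by (b). Conversely, all voters with peaks in one branch prefer the neighbor of $u$ in that branch to $u$, by (a).
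\end{proof}

\begin{observation}[\cite{DM16}]\label{obs:ko}
Let the profile be single peaked on a tree. If $n$ is even, the Condorcet winner of any $n-1$ voters is a weak Condorcet winner of all $n$. If $n$ is odd, a knockout tournament finds the Condorcet winner in any set of $t$ candidates that contains it, with at most $n(t-1)$ queries and without using the tree.
\end{observation}

Accordingly, \emph{all our algorithms for Condorcet winners assume that $n$ is odd}. The lower bounds cover both parities.

\section{Results for \CW}\label{sec:known}

\subsection{Algorithmic Results}

Our deterministic algorithm applies to the following class of rules.

\begin{definition}
A rule that maps profiles single peaked on $T$ to candidates is \emph{edgewise} if, for every edge $e$, the side of $e$ containing the outcome is determined by which voters have their peaks on which side of $e$.
\end{definition}

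For odd $n$ the Condorcet winner is an edgewise rule, since by Observation~\ref{obs:basic}(c) it lies on the side that holds the majority of the peaks.

Fix an edgewise rule, and let $w$ be its outcome. We maintain a connected set $R$ that contains $w$, starting with $R=\CC$. A voter is \emph{active} if her peak lies in $R$. The only operation that changes $R$ is \emph{testing an edge $e$}, which works as follows.
\begin{itemize}
\item If an endpoint of $e$ is outside $R$, then $R$ lies on one side of $e$, and we do nothing.
\item Otherwise we ask every active voter for her side of $e$. We already know the side of every inactive voter, because her peak lies in the discarded side of an earlier test, and that side is connected and disjoint from $R$. So we can compute the side of $w$. We intersect $R$ with this side, and the voters on the other side become inactive.
\end{itemize}
We therefore always know who is active. A test costs at most one query per active voter and answers an edge question about $w$. Afterwards, every vertex of $R$ has the same answer to that question.

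A \emph{partition tree} on a set $U\subseteq\CC$ is a rooted tree in which every node $\alpha$ carries a \emph{region} $R_\alpha$. The region of the root is $U$, and the regions of the children of a node partition the region of that node. A node may have just one child. The partition tree is \emph{$g$-local} if each node $\alpha$ has a procedure that asks at most $g$ edge questions about an unknown vertex of $U$ and decides whether the vertex lies in $R_\alpha$ and, if so, in the region of which child (if there are any).

The next lemma makes progress at a cost of $O(g)$ queries per active voter. Its proof follows Ding~\cite{Din}.

\begin{lemma}\label{lem:prune}
Suppose that $N\ge1$ voters are active. Let $\WW$ be a $g$-local partition tree of height at most $N/4$ on a set $U\supseteq R$. With at most $2gN$ queries, we can either make at least $N/8$ of the active voters inactive, or shrink $R$ so that it lies in the region of a known leaf of $\WW$. The algorithm makes a walk of $N$ steps from the root of $\WW$, and uses only the procedures of nodes visited by this walk.
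\end{lemma}

\begin{proof}
The \emph{target} of an active voter is the leaf whose region contains her peak. We start at the root and give each active voter one turn. In her turn we move one edge toward her target, or stay if we are already there. The procedure of the current node determines the move with at most $g$ queries.

Let $\WW_\alpha$ be the subtree rooted at $\alpha$, and let $V(\alpha)$ be the number of steps that start in $\WW_\alpha$. Choose a deepest node $\alpha$ with $V(\alpha)\ge N/2$. This node was visited.

We claim that the number $s$ of targets in $\WW_\alpha$, counted with multiplicity, is at least $N/4$. This is clear if $\alpha$ is the root. Otherwise, a step that starts in $\WW_\alpha$ and has its target outside climbs an edge whose lower end is in $\WW_\alpha$. Each such edge is descended at least as often as it is climbed, and each of these descents has its target in $\WW_\alpha$. Hence $N/2\le V(\alpha)\le 2s$.

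Next, let $\beta$ be a child of $\alpha$. We claim that the number $t$ of targets outside $\WW_\beta$ is at least $N/8$. Since $V(\beta)<N/2$, more than $N/2-t$ steps start outside $\WW_\beta$ and have their target inside. Each of them lowers the distance from the walk to $\WW_\beta$ by one. This distance is initially at most $N/4$, and only the $t$ steps with targets outside can raise it, by one each. Hence $N/4+t-(N/2-t)\ge0$, which proves the claim.

Now run the procedure of $\alpha$ on the vertex $w$, answering each question by a test. This costs at most $gN$ queries. Afterwards all vertices of $R$ give the same answers as $w$, so the conclusion of the procedure holds for all of them. If $R\cap R_\alpha=\emptyset$, at least $N/4$ voters have become inactive. If $R\subseteq R_\beta$ for a child $\beta$, at least $N/8$ have. The remaining possibility is that $\alpha$ is a leaf and $R\subseteq R_\alpha$.
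\end{proof}

To apply the lemma we need a shallow search tree in which membership in a region is cheap to check. A \emph{boundary edge} of a set is an edge of $T$ with exactly one endpoint in it. A vertex lies in a connected set if and only if it is on the inner side of all boundary edges of the set.

\begin{lemma}\label{lem:search}
There is a binary decision tree $\DD$ of height at most $3\lambda(T)$ that identifies a vertex of $T$ by edge questions, and in which the vertices reaching any given node form a connected set with at most $2\Delta$ boundary edges.
\end{lemma}

\begin{proof}
We describe how to search for a vertex known to lie in $T_u$. Let $u=v_1,\dots,v_t$ be the path obtained by moving to the first child until no child exists. Divide $T_u$ into blocks $B_j=T_{v_j}\setminus T_{v_{j+1}}$ for $j<t$, and $B_t=\{v_t\}$.

In the first phase we find the block of the vertex, using questions about the edges $v_jv_{j+1}$. By the alphabetic code of Gilbert and Moore~\cite{GM59}, this can be done so that block $B_j$ is identified after at most $\log(|T_u|/|B_j|)+2$ questions. In the second phase, let $c_1,\dots,c_d$ be the children of $v=v_j$. We ask about $vc_2,vc_3,\dots$ in this order. If we learn that the vertex is in $T_{c_h}$, we search $T_{c_h}$ recursively. If this never happens, the vertex is $v$.

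We show by induction that at most $\log|T_u|+3\sigma(u)+2$ questions are asked. If the vertex is $v$, the second phase asks at most $\sigma(v)\le\sigma(u)$ questions, and the bound holds. Otherwise the second phase asks $h-1\ge1$ questions, and we have $|T_{c_h}|\le|B_j|$ and $\sigma(c_h)\le\sigma(u)-(h-1)$. The total is at most
\[
\Bigl(\log\frac{|T_u|}{|B_j|}+2\Bigr)+(h-1)+\Bigl(\log|B_j|+3\sigma(u)-3(h-1)+2\Bigr)\le\log|T_u|+3\sigma(u)+2 .
\]
For $u=r$ this is at most $3\lambda(T)$.

During a first phase, the possible vertices form a union of consecutive blocks, which is connected and has at most two boundary edges. During a second phase they form a connected set whose boundary edges are all incident with $v$.
\end{proof}

We now let each voter steer the walk through $\Delta$ levels of $\DD$ at once. This balances the cost of moving down against the cost of checking the boundary.

\begin{theorem}\label{thm:edgewise}
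Every edgewise rule on $T$ can be computed deterministically with $O(n\Delta+\lambda(T))$ queries. In particular, there is a deterministic \CW{} algorithm with this query complexity.
\end{theorem}

\begin{proof}
View $\DD$ as a partition tree, and let $H\le3\lambda(T)$ be its height. We maintain a node $\zeta$ of $\DD$ with $R\subseteq R_\zeta$, starting at the root, and stop when $\zeta$ is a leaf. The algorithm runs in stages. Let $N$ be the number of active voters at the start of a stage.

If $N\le3$, we follow $\DD$ from $\zeta$ to a leaf, answering each question by a test. This finds $w$ with at most $3H$ queries.

Otherwise put $h=\lfloor N/4\rfloor\ge N/8$. Consider the subtree of $\DD$ rooted at $\zeta$ and truncated $h\Delta$ levels below $\zeta$. Keep its leaves and those of its nodes whose distance from $\zeta$ is a multiple of $\Delta$. Attach each kept node other than $\zeta$ to its nearest kept proper ancestor. The result $\WW$ is a partition tree on $R_\zeta$ of height at most $h$. It is $3\Delta$-local, since $2\Delta$ questions decide membership in a region and $\Delta$ more identify the child.

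Apply Lemma~\ref{lem:prune} to $\WW$, at a cost of at most $6\Delta N$ queries. If it returns a leaf of $\WW$, make this leaf the new $\zeta$. Then either $\zeta$ is a leaf of $\DD$ and we are done, or the depth of $\zeta$ in $\DD$ has grown by $h\Delta\ge\Delta N/8$. If it returns no leaf, at least $N/8$ voters have become inactive.

Thus every stage but the last lowers the nonnegative quantity
\[
\Delta\cdot(\text{number of active voters})+H-\operatorname{depth}(\zeta)
\]
by at least $\Delta N/8$. These stages together cost at most $48(n\Delta+H)$ queries. The last stage costs at most $6n\Delta+3H$.
\end{proof}

Nehring and Puppe~\cite{NP07} proved that every onto strategyproof rule on the domain of all profiles single peaked on $T$ is \emph{voting by issues}: each side of each edge has a family of winning coalitions, and the outcome lies on that side exactly when the voters with peaks there form a winning coalition. For paths, see also~\cite{Mou80,BGS93}. Such a rule is edgewise, which gives the following.

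\begin{corollary}\label{cor:sp}
Every onto strategyproof rule for profiles single peaked on $T$ can be computed deterministically with $O(n\Delta+\lambda(T))$ queries. On a path, and on any tree of bounded degree, the bound is $O(n+\log m)$.
\end{corollary}

We turn to randomized algorithms. The aim is to pay the factor $\Delta$ only for a sample of the voters. The winner of the sample may be far from the true winner, but the sample still points to a few paths, one of which contains it.

Let $k$ be odd, and let $K$ be a list of $k$ voters drawn independently and uniformly. We count repetitions with multiplicity. Let $u$ be the Condorcet winner of $K$. For a branch $B$ at $u$, let $K_B$ consist of the sampled voters with peaks in $B$, so that $|K_B|\le k/2$. Call $B$ \emph{heavy} if $|K_B|>k/4$. There are at most three heavy branches. For each of them, let $z_B$ be any weak Condorcet winner of $K_B$.

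\begin{lemma}\label{lem:sample}
Let $w$ be the Condorcet winner of the whole profile. With probability at least $1-3e^{-k/8}$, either $w=u$, or there is a heavy branch $B$ such that $w\in[x,z_B]$ for every $x\notin B$.
\end{lemma}

\begin{proof}
Each branch at $w$ holds at most half of all peaks. We can arrange these branches in at most three groups with the same property, since among four or more groups the two lightest can be merged. By Hoeffding's inequality, a fixed group holds at least $3k/4$ sampled peaks with probability at most $e^{-k/8}$. So with the stated probability, every branch at $w$ holds fewer than $3k/4$ sampled peaks. Assume this, and assume $w\ne u$.

Let $B$ be the branch at $u$ containing $w$, let $B'$ be the branch at $w$ containing $u$, and put $F=\CC\setminus B'$. The set $F$ is connected, lies in $B$, and holds more than $k/4$ sampled peaks. Hence $B$ is heavy. Since $|K_B|\le k/2$, more than half of the peaks of $K_B$ lie in $F$. If $z_B$ were outside $F$, then $F$ would lie in one branch at $z_B$, contrary to Observation~\ref{obs:basic}(c). Hence $z_B\in F$. Every $x\notin B$ lies in $B'$, and every path from $B'$ to $F$ passes through $w$.
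\end{proof}

\begin{theorem}\label{thm:knownub}
There is a \CW{} algorithm with error $\delta$ that always makes $O(n+\lambda(T)+\Delta\kappa)$ queries.
\end{theorem}

\begin{proof}
For $\delta>0$, let $k$ be the least odd integer with $k\ge8\ln(3/\delta)$. If $\delta=0$ or $k\ge n$, then $n=O(\kappa)$, and Theorem~\ref{thm:edgewise} suffices. Otherwise $k=O(\kappa)$, and we draw the sample $K$.

We find $u$ by Theorem~\ref{thm:edgewise}, find the sets $K_B$ by asking each sampled voter about every edge at $u$, and find the candidates $z_B$ by Theorem~\ref{thm:edgewise} again. This takes $O(k\Delta+\lambda(T))$ queries. For each heavy branch $B$, we apply Theorem~\ref{thm:edgewise} to the votes of all $n$ voters restricted to the path $[u,z_B]$. This takes $O(n+\log m)$ queries, and it returns $w$ whenever $w$ lies on that path.

By Lemma~\ref{lem:sample}, with probability at least $1-\delta$ the candidate $w$ is $u$ or one of the at most three winners of these paths. A knockout tournament among these candidates takes at most $3n$ more queries.
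\end{proof}

\subsection{Lower Bounds}

Throughout this subsection, $q$ is the query complexity of an algorithm with error $\delta\le1/3$. The terms $n$ and $\Delta\kappa$ come from a construction that we will also use for hidden trees.

\begin{lemma}\label{lem:lb}
Let $\succ$ be a vote with peak $c$, and let $D$ be a set of $d\ge1$ other candidates. For $x\in D$ and $S\subseteq[n]$, let $\mathcal P(x,S)$ be the profile in which the voters outside $S$ vote $\succ$, and the voters in $S$ vote $\succ$ with $x$ moved to the top. If all these profiles are admissible, then $q\ge n/12$ and $q\ge d\kappa/48$.
\end{lemma}

\begin{proof}
Put $s=\lfloor n/2\rfloor+1$. The unique weak Condorcet winner of $\mathcal P(x,S)$ is $x$ if $|S|\ge s$, and is $c$ if $|S|<n/2$. We use the following principle. If two admissible profiles have different unique winners, then a run on the first makes a query on which they differ with probability at least $1-2\delta\ge1/3$. Indeed, runs on the two profiles with the same random choices agree until such a query is made.

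Fix $x$ and a set $S$ of size $s$. Removing one voter from $S$ if $n$ is odd, or two if $n$ is even, changes the winner to $c$. The set $S$ contains at least $n/4$ disjoint groups of this size. A run on $\mathcal P(x,S)$ queries each group with probability at least $1/3$, so $q\ge n/12$.

Let $\mathcal P_0$ be the profile in which everyone votes $\succ$. Comparing it with $\mathcal P(x,[n])$ shows that a run on $\mathcal P_0$ mentions each $x\in D$ with probability at least $1/3$. A query mentions two candidates, so $q\ge d/6$. Put $t=6q/d\ge1$. It remains to show that $t\ge\kappa/8$, and we may assume $t<n/8$.

For some $x\in D$, the expected number of voters asked about $x$ in a run on $\mathcal P_0$ is at most $2q/d=t/3$. By Markov's inequality, with probability at least $1/3$ the run both outputs $c$ and asks at most $t$ voters about $x$. A uniformly random set $S$ of size $s$ avoids any given $t'\le t$ voters with probability
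\[
\prod_{j=0}^{t'-1}\frac{n-s-j}{n-j}\ \ge\ (3/8)^{t},
\]
since each numerator is at least $n/2-t'\ge3n/8$. If $S$ avoids the voters asked about $x$, the run on $\mathcal P(x,S)$ is identical, and its output $c$ is wrong. So for some $S$ the error probability is at least $\frac13(3/8)^t$. This gives $\log(1/\delta)\le2+2t\le4t$, as required.
\end{proof}

For the term $\lambda(T)$ we use unanimous profiles. We first reduce comparisons to questions about subtrees, and then count the wrong turns taken on the way to a random peak.

\begin{lemma}\label{lem:lambda}
Every \CW{} algorithm for $T$ has $q\ge\frac13\log(m/3)$ and $q\ge\sigma(r)/12$.
\end{lemma}

\begin{proof}
Fix an order of $\CC$ in which parents precede their children. For $p\in\CC$, let $\succ^p$ list the path from $p$ to $r$, followed by the other candidates in the fixed order. This vote is single peaked on $T$. If all voters vote $\succ^p$, the only correct output is $p$. The comparison of $x$ with $y$ in $\succ^p$ is determined by the answers to the two \emph{subtree questions} ``is $p\in T_x$?'' and ``is $p\in T_y$?''.

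First let $p$ be uniform on $\CC$. With probability at least $1/3$, the algorithm is correct and makes at most $3q$ queries. For fixed random choices, such runs have at most $2^{3q}$ different outputs. Hence $2^{3q}\ge m/3$.

For the second bound, write $\sigma=\sigma(r)$. We build a subtree $T'$ containing $r$ by handing down budgets, so that a vertex $v$ receives a budget $t$ with $0\le t\le\sigma(v)$. The root receives $\sigma$. If $t=0$, then $v$ is a leaf of $T'$. Otherwise choose $j$ with $\sigma(v)=\sigma(c_j)+j-1$, put $d_v=\min\{j,t+1\}$, and keep the children $c_1,\dots,c_{d_v}$, each with budget $t-d_v+1$. This budget is either zero, or equal to $t-j+1\le\sigma(c_j)$, so it is permitted. On every path from $r$ to a leaf of $T'$, the numbers $d_v-1$ of the nonleaf vertices sum to $\sigma$. Let $p$ be the leaf reached from $r$ by repeatedly moving to a uniformly random child in $T'$.

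An observer who does not know $p$ answers the subtree questions as follows. She stands at a vertex $v$ of $[r,p]$, initially $r$, and keeps a list of the children of $v$ in $T'$ that she has not excluded. She may \emph{probe} a listed child $c$. If $p\in T_c$, she moves to $c$. Otherwise the probe is a \emph{miss}, and she excludes $c$. On the question ``is $p\in T_x$?'', she acts as follows.
\begin{itemize}
\item If $v\in T_x$, she answers yes.
\item If $x\in T'$ and $x\in T_c$ for a listed child $c$, she probes $c$. After a miss she answers no. After a move she considers the question again.
\item In all other cases she answers no.
\end{itemize}
These answers are correct, and each causes at most one miss. When the algorithm outputs $y$, she handles the question ``is $p\in T_y$?'' and then probes arbitrarily until she reaches $p$. If $y=p$, this final part causes no miss.

Let $X$ be the total number of misses. We always have $X\le\sigma$. When the observer arrives at $v$, the child that leads to $p$ is uniform given everything seen so far. So the expected number of misses at $v$ is $(d_v-1)/2$, whatever the order of the probes, and $\mathbb E X=\sigma/2$. If the output is correct, $X$ is at most twice the number of queries. Therefore $\sigma/2\le2q+\sigma/3$.
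\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
The upper bound is Theorem~\ref{thm:knownub}. For the lower bound, let $c$ be a vertex of degree $\Delta$, let $D$ be its set of neighbors, and let $\succ$ be a vote single peaked on $T$ with peak $c$. Moving a neighbor of the peak to the top preserves single peakedness. So Lemma~\ref{lem:lb} gives $q=\Omega(n+\Delta\kappa)$, and in particular $q\ge1/12$. Lemma~\ref{lem:lambda} then gives $q=\Omega(\lambda(T))$.
\end{proof}

\section{Results for \HCW}\label{sec:hidden}

\subsection{Algorithmic Results}

We now fix a tree $T$ on which the profile is single peaked, and use it only in the analysis. Our starting point is that any two voters $a,b$ describe a path of $T$. Say that $x$ \emph{dominates} $y$ if both $x\succ_a y$ and $x\succ_b y$.

\begin{lemma}\label{lem:pareto}
The undominated candidates are exactly the vertices of $P=[p_a,p_b]$. Every other candidate is dominated by its projection on $P$. From $p_a$ to $p_b$, the vertices of $P$ get worse for $a$ and better for $b$.
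\end{lemma}

\begin{proof}
The projection of $y\notin P$ lies on both $[p_a,y]$ and $[p_b,y]$, so it dominates $y$. If some candidate dominates $x$, then $p_a$ and $p_b$ lie in the same branch at $x$ by Observation~\ref{obs:basic}(b), so $x\notin P$. The last assertion follows from the definition of single peakedness.
\end{proof}

We want to search $P$ without sorting it, and without even listing its vertices. For a subpath $I=[x,y]$ of $P$, with $x$ the end nearer to $p_a$, define
\[
Z(I)=\{s\in\CC:\ s\succeq_a y\ \text{ and }\ s\succeq_b x\}.
\]
By Lemma~\ref{lem:pareto}, we have $Z(I)\cap P=I$, and $|Z(I)|=1$ exactly when $I$ is a single vertex. If $I'$ is a subpath of $I$, then $Z(I')\subseteq Z(I)$, and we can compute $Z(I')$ from $Z(I)$ and the ends of $I'$ with $2|Z(I)|$ queries.

\begin{lemma}\label{lem:split}
Given $x$, $y$, and $Z(I)$ for $I=[x,y]$ with $M=|Z(I)|\ge2$, we can find with $O(M)$ queries an edge $uv$ of $I$ such that the two parts $[x,u]$ and $[v,y]$ satisfy $|Z([x,u])|\le\lceil M/2\rceil$ and $|Z([v,y])|\le\lceil M/2\rceil$.
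\end{lemma}

\begin{proof}
By linear time selection~\cite{BFP73}, find the set $Z^+$ of the $\lceil M/2\rceil$ members of $Z(I)$ that $a$ likes best. Let $u$ be the member of $Z^+$ that $b$ likes best. A candidate dominating $u$ would belong to $Z(I)$, hence to $Z^+$, which is impossible. So $u\in I$. Moreover $u\ne y$, because $y$ is the worst member of $Z(I)$ for $a$, and thus lies outside $Z^+$.

Let $v$ be the vertex after $u$ on $I$. If $s\succ_b u$, the projection $s'$ of $s$ on $P$ also satisfies $s'\succ_b u$. Hence $s'$ is $v$ or a later vertex, and $v\succeq_a s'\succeq_a s$. So $v$ is the favorite of $a$ among the members of $Z(I)$ that $b$ prefers to $u$, and we find it with $O(M)$ queries.

Finally, $Z([x,u])\subseteq Z^+$, since its members are at least as good as $u$ for $a$. Also $Z([v,y])\subseteq Z(I)\setminus Z^+$, since its members are better than $u$ for $b$.
\end{proof}

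We call this operation, together with the computation of the two new sets, \emph{splitting} $I$. Repeated splitting defines a search tree for $P$, but building all of it may cost $\Theta(m\log m)$ queries. We avoid this cost by lengthening the edges of the search tree, so that the walk of Lemma~\ref{lem:prune} reaches only $O(2^{j/2})$ of its nodes at depth $j$.

\begin{theorem}\label{thm:path}
Let $n$ be odd. Given two voters $a$ and $b$, the Condorcet winner of the profile restricted to $[p_a,p_b]$ can be found deterministically with $O(m+n)$ queries, without knowledge of $T$.
\end{theorem}

\begin{proof}
We work with the restricted profile, which is single peaked on $P=[p_a,p_b]$, and use the tests and active voters of Section~\ref{sec:known}. The set $R$ is now a subpath of $P$, which we represent by its two ends and the set $Z(R)$. Initially $R=P$, and $O(m)$ queries give $p_a$, $p_b$, and $Z(P)$. A test of a known edge of $P$ can be carried out in this representation. A constant number of queries to $a$ locate the edge relative to the ends of $R$, and for each inactive voter we remember on which side of $R$ her peak lies.

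At the start of a stage, let $N$ be the number of active voters and let $M=|Z(R)|$. We stop if $M=1$. Otherwise there are two cases.

\emph{Case 1: $N\le8M$.} We split $R$ and test the splitting edge. This costs $O(M)$ queries and replaces $M$ by a number at most $\lceil M/2\rceil\le2M/3$.

\emph{Case 2: $N>8M$.} Let $\DD$ be the binary partition tree on $R$ defined by repeated splitting down to single vertices. A region $I$ at depth $j$ has $|Z(I)|\le\lceil M/2^j\rceil$. Thus $\DD$ has height at most $\lceil\log M\rceil$, and a nonleaf region at depth $j$ has $|Z(I)|\le2M/2^j$. Form $\WW$ from $\DD$ by replacing each edge between depths $j-1$ and $j$ by a path of
\[
\ell_j=\bigl\lceil 2^{-j/2}N/20\bigr\rceil
\]
edges. The new nodes on this path carry the region of its lower end. The height of $\WW$ is at most
\[
\frac N{20}\sum_{j\ge1}2^{-j/2}+\lceil\log M\rceil\le\frac N8+M\le\frac N4 .
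\]
The tree $\WW$ is $3$-local. Two questions, about splitting edges of ancestors, decide membership in a region. At a node with two children, a third question about its own splitting edge chooses between them.

We apply Lemma~\ref{lem:prune} to $\WW$, and split a nonleaf node of $\DD$ only when the walk first reaches it. This supplies the procedures of all visited nodes. To reach a node of $\DD$ at depth $j\ge1$, the walk must traverse the $\ell_j$ edges directly above it, and these sets of edges are disjoint for different nodes. As the walk has $N$ steps, it reaches at most $N/\ell_j\le20\cdot2^{j/2}$ nodes of depth $j$. All the splitting therefore costs
\[
O(M)+\sum_{j\ge1}20\cdot2^{j/2}\cdot O(M/2^j)=O(M)
\]
queries. The rest of the application costs $O(N)$. If it returns a leaf, we have found the winner. Otherwise at least $N/8$ voters have become inactive, and we update $Z(R)$ with $O(M)$ queries.

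Every stage costs $O(N+M)$ queries, and neither $N$ nor $M$ ever grows. Unless it is the last stage, it lowers $N+M$ by at least $(N+M)/27$. Summing the geometric series gives $O(m+n)$.
\end{proof}

This already gives a simple algorithm with constant success probability. By Observation~\ref{obs:basic}(c), the Condorcet winner lies on the path between the peaks of two independent random voters with probability at least $1/2$. Repeating this experiment would multiply both $m$ and $n$ by $\log(1/\delta)$. To obtain the optimal bound, we implement Lemma~\ref{lem:sample} without the tree.

\begin{theorem}\label{thm:hiddenub}
There is a \HCW{} algorithm with error $\delta$ that always makes $O(n+m\kappa)$ queries.
\end{theorem}

\begin{proof}
Choose $k$ as in Theorem~\ref{thm:knownub}. If $\delta=0$ or $k\ge n$, the $O(mn)$ algorithm of Observation~\ref{obs:ko} suffices. Otherwise $k=O(\kappa)$. We draw the sample $K$ and find its Condorcet winner $u$ with $O(km)$ queries by Observation~\ref{obs:ko}.

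With $O(km)$ more queries, we compute $U_i=\{x:x\succ_i u\}$ for every sampled voter $i$. By Lemma~\ref{lem:pareto}, the sets $U_i$ and $U_j$ intersect exactly when $u\notin[p_i,p_j]$, that is, when $p_i$ and $p_j$ lie in the same branch at $u$. We thus obtain the nonempty sets $K_B$, although we do not know the branches themselves. For each of the at most three heavy branches $B$, we do the following.
\begin{enumerate}
\item Find a weak Condorcet winner $z_B$ of $K_B$ by Observation~\ref{obs:ko}, with $O(km)$ queries.
\item Choose a sampled voter $b$ with $p_b\notin B$. One exists because $|K_B|\le k/2$.
\item Find $a\in K_B$ with $z_B\in[p_a,p_b]$. Such a voter exists. If $p_b=z_B$, any voter in $K_B$ will do. Otherwise, the branch at $z_B$ containing $p_b$ holds at most half of the peaks of $K_B$, and any voter in $K_B$ whose peak is outside this branch will do. By Lemma~\ref{lem:pareto}, checking one choice of $a$ takes at most $2m$ queries, so this step takes $O(km)$.
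\item Apply Theorem~\ref{thm:path} to $a$, $b$, and the whole electorate, with $O(m+n)$ queries.
\end{enumerate}
In the last step, the path $[p_a,p_b]$ contains $[p_b,z_B]$. So by Lemma~\ref{lem:sample}, with probability at least $1-\delta$ the Condorcet winner is $u$ or is returned by one of these applications. We finish with a knockout tournament among these at most four candidates.
\end{proof}

\subsection{Lower Bounds}

When the path is hidden, any candidate may be adjacent to the common peak of a unanimous profile. A hidden path is therefore as hard as a star.

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
The upper bound is Theorem~\ref{thm:hiddenub}. For the lower bound, take the vote $c_1\succ\dots\succ c_m$ and $D=\{c_2,\dots,c_m\}$. This vote and the vote obtained by moving $c_j\in D$ to the top are both single peaked on the path
\[
c_j,\ c_1,\ c_2,\ \dots,\ c_{j-1},\ c_{j+1},\ \dots,\ c_m .
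\]
So Lemma~\ref{lem:lb} applies with $d=m-1$, and gives $\Omega(n+m\kappa)$.
\end{proof}

Our last result shows that another classical guarantee of a Condorcet winner gives no such saving. A profile is \emph{single crossing} if the voters can be ordered so that their preference on each pair of candidates changes at most once along the order.

\begin{observation}\label{obs:sc}
Let $n$ be odd. Finding the Condorcet winner with error $1/3$ requires $\Omega(mn)$ queries on profiles that are single crossing with respect to an unknown order of the voters.
\end{observation}

\begin{proof}
Let $(n+1)/2$ voters vote $c_1\succ\dots\succ c_m$, and let the others vote the reverse. The winner is $c_1$. Suppose that one voter $i$ of the first group moves $c_j$ to the top, where $j\ge2$. The new profile is single crossing, with $i$ placed between the two groups. Its winner is $c_j$, because the votes of the other voters cancel. As in Lemma~\ref{lem:lb}, a run on the original profile must ask voter $i$ about $c_j$ with probability at least $1/3$. One query serves at most two pairs $(i,j)$, so the expected number of queries is at least $(n+1)(m-1)/12$.
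\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

We have determined, up to constant factors, how many comparisons are needed to find a weak Condorcet winner on every known tree and on a hidden tree, at every error probability up to $1/3$. With bounded error, the cost of the electorate and the cost of the candidates add rather than multiply. Certainty costs $\Theta(\Delta)$ queries per voter on a known tree, and $\Theta(m)$ on a hidden one.

Our algorithms are highly adaptive, and on a hidden tree they place most of the candidate-dependent work on a few voters. It would be useful to know the best bounds when the number of rounds, or the number of queries to any one voter, is limited. It is also open whether the $O(m+n)$ bound has an analogue for profiles that are only nearly single peaked.

\end{document}
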